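# Tight Sparsity Bounds for Fault-Tolerant Policies in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regularization is meant to produce policies that use few actions and still hold an alternative when an action becomes unavailable. We determine how many actions this takes. Every discounted Markov decision process (MDP) with horizon $H$ has a support of at most $(eH/\varepsilon)^k$ actions per state that remains $\varepsilon$-optimal, from every state, after any $k$ actions fail. The bound does not depend on the numbers of states and actions, and recovering from a failure requires no planning. A lower bound shows that it is optimal up to a constant factor for every fixed $k$. With deterministic transitions the answer is exponentially smaller in the horizon: on average, $O_k\big((\log(eH/\varepsilon)/\varepsilon)^{O(k)}\big)$ actions per state tolerate the loss of any $k$ state–action pairs. Entropy-like regularizers attain neither bound, whatever their form and coefficient.

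## 1 Introduction

An MDP is usually solved by a deterministic policy, which names one action in each state and has nothing to offer when that action cannot be taken. Keeping every action avoids the problem but is impractical when there are many. Li, Yang and Zhang [1] argue for a policy between these extremes, one that is both *sparse* and *multi-modal*. Their example is a vehicle that finds its route congested and should have another at hand without planning again.

Regularization is the standard way to obtain such policies. The Shannon entropy gives every action positive probability, while the Tsallis entropy discards actions of low value [2, 3]. Geist et al. [4] treat general regularizers. The framework of [1] identifies those that produce sparsity and bounds the value they lose. All of these guarantees concern the intact MDP. They do not show that the retained actions are the ones needed after a failure.

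The motivating question therefore remains: *how many actions must a policy keep in order to survive any $k$ failures?* One failure can change the best action in many distant states, there are up to $(|\mathcal S||\mathcal A|)^k$ failure patterns, and small losses accumulate over the horizon. It is not evident that any bound independent of the size of the MDP exists.

In this paper, we show that for each fixed $k$ the answer is $\Theta((H/\varepsilon)^k)$. The upper bound comes from a different kind of regularization, which penalizes the number of failures that the agent plans around. We then prove that the polynomial dependence on $H$ is caused by random transitions. In deterministic MDPs with arbitrary rewards, a polylogarithmic number of actions per state suffices on average, although a single coin flip restores the polynomial dependence. We also give one MDP on which every regularizer of [1] either keeps all actions at almost all states or loses most of the value after one failure.

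## 2 Notation and preliminaries

**Markov Decision Processes** We consider a finite MDP $(\mathcal S,\mathcal A,\mathbb P,r,\gamma)$ with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. Values are normalized to lie in $[0,1]$:
$$V^\pi(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s,\pi\Big].$$
The agent may *stop* at any time and earn zero from then on. It must stop if no action is left. In examples we let the action set depend on the state. Padding with actions that lead, without reward, to a worthless absorbing state changes no value.

**Unavailable Actions** Each state–action pair has a label $\operatorname{lab}(s,a)$. A *failure set* $F$ is a set of labels, and it makes every pair with a label in $F$ unavailable. Two cases are of main interest.

- For *local failures*, each pair has its own label, as when a road is closed.
- For *global failures*, $\operatorname{lab}(s,a)=a$, as when an action is forbidden everywhere.

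Let $V_F$ be the optimal value under $F$, and fix an optimal deterministic stationary policy $\pi_F$. Note that $V_C\ge V_F$ whenever $C\subseteq F$. Throughout, $k\ge1$ and $\varepsilon\in(0,1)$.

## 3 Fault-tolerant sparse policies

The alternatives offered by a multi-modal policy form its *support*, a set $\mathcal K$ of state–action pairs. In the terminology of [1], the policy is $\delta$-sparse with $\delta=|\mathcal K|/(|\mathcal S||\mathcal A|)$. Let $V_F^{\mathcal K}$ be the optimal value when only the available pairs of $\mathcal K$ may be used.

**Definition 1.** A support $\mathcal K$ is *$(k,\varepsilon)$-tolerant* if $V_F^{\mathcal K}(s)\ge V_F(s)-\varepsilon$ for every state $s$ and every $F$ with $|F|\le k$.

The support is chosen before the failures occur. It competes with an agent that knows the failures and replans using all actions.

### 3.1 Limits of entropy-like regularizers

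The framework of [1] adds $\lambda\phi(\pi(a|s))$ to the reward, where $\phi$ is non-increasing and differentiable, $\phi(1)=0$, and $x\phi(x)$ is strictly concave. By Theorem 1 of [1], in each state the regularized optimal probability $\pi^*_\lambda(a|s)$ is a non-decreasing function of the regularized value $Q^*_\lambda(s,a)$. This property is already an obstacle.

**Proposition 1.** *Let $\gamma\ge0.9$, $|\mathcal A|\ge3$ and $|\mathcal S|\ge5$. There is a deterministic MDP with local failures in which three actions per state are $(1,0)$-tolerant and the following holds. For every $\phi$ and $\lambda>0$, the support of $\pi^*_\lambda$ either is not $(1,0.7)$-tolerant or contains all actions at all but four states.*

The reason is that the actions of highest value may all depend on the same later action. The proof is given in Appendix B.

### 3.2 Tolerance and sparsity

Our first main result shows that sparsity and tolerance are nevertheless compatible in every MDP.

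**Theorem 1.** *Every MDP, with any labelling, has a $(k,\varepsilon)$-tolerant support in which the number of actions at each state is at most*
$$\sum_{j=0}^k\frac1{j!}\Big(\frac{kH}{\varepsilon}\Big)^j\le\Big(\frac{eH}{\varepsilon}\Big)^k .$$

In particular, $1+H/\varepsilon$ actions tolerate one failure. Section 4 constructs the support and gives a rule for acting on it. The next theorem shows that so many actions are needed, even on average and even for local failures. Its proof is in Appendix D.

**Theorem 2.** *Let $\gamma\ge\frac12$, $\varepsilon<\frac12$ and $H/\varepsilon\ge400$. For local failures, and also for global failures, there is an MDP in which every $(k,\varepsilon)$-tolerant support satisfies*
$$\frac{|\mathcal K|}{|\mathcal S|}\ge\left(\frac{H/\varepsilon}{1400\,\min\{k,\ln(H/\varepsilon)\}}\right)^k .$$

Thus the optimal number of actions per state is $\Theta_k((H/\varepsilon)^k)$. Uniformly over all $k$, it is $(H/\varepsilon)^{(1+o(1))k}$ as $H/\varepsilon\to\infty$.

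### 3.3 Deterministic transitions

Route planning has deterministic transitions and local failures. Our second main result shows that the horizon almost disappears in this setting.

**Theorem 3.** *Every deterministic MDP with local failures has a $(k,\varepsilon)$-tolerant support with*
$$\frac{|\mathcal K|}{|\mathcal S|}\le C_k\,\varepsilon^{-6k-1}\ln^{15k+4}(eH/\varepsilon),$$
*where $C_k$ depends only on $k$.*

The rewards are arbitrary, and the bound is again independent of $|\mathcal S|$ and $|\mathcal A|$. We have not optimized the exponents. The proof, in Appendix E, shows that among sufficiently many backup routes leaving a state, one can be rerouted along the others at a loss proportional to the length of the change. Both hypotheses of the theorem are needed.

**Proposition 2.** *Let $H\ge8$, $h=\lfloor H/4\rfloor-1$ and $\varepsilon<\frac14$.*

1. *With global failures, some deterministic MDP requires $|\mathcal K|/|\mathcal S|\ge\frac12\binom{h+k}{k}$.*
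2. *With two local failures, some MDP whose trajectories contain at most one random transition, a fair coin flip, requires $|\mathcal K|/|\mathcal S|\ge h/2$.*

## 4 Regularized Policy Switching

We now describe the policy behind Theorem 1. The agent plans around a set of failures and is charged a coefficient $\lambda>0$ for each of them. It drops some failures from the set as soon as the risk of meeting them is no larger than the charge saved.

By induction on $|F|$, we define a policy $\sigma_F$ with memory. Its occupancy in the *intact* MDP is
$$d_F(s,x)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\,\mathbf 1\{\operatorname{lab}(s_t,a_t)=x\}\,\Big|\,s_0=s,\sigma_F\Big],\qquad d_F(s,X)=\sum_{x\in X}d_F(s,x).$$
Call $F$ *essential at $s$* if
$$d_C(s,F\setminus C)>\lambda\,|F\setminus C|\qquad\text{for every }C\subsetneq F. \tag{1}$$
The empty set is essential everywhere.

The policy $\sigma_F$ follows $\pi_F$ as long as $F$ is essential at the current state. At the first state where it is not, the policy selects, by a fixed rule, a set $C\subsetneq F$ violating (1), and runs $\sigma_C$ from that state on. For $|F|\le k$, it uses only the support
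$$\mathcal K_\lambda=\{(s,\pi_C(s)):\ |C|\le k,\ C\text{ is essential at }s,\ \pi_C\text{ does not stop at }s\}.$$

> **Algorithm 1** Regularized Policy Switching
>
> **Input:** failure set $F$. Set $C\leftarrow F$.
>
> **For** each step, in the current state $s$:
> 1. While $C$ is not essential at $s$, replace $C$ by its selected proper subset.
> 2. If $\pi_C(s)$ is an available action, take it. Otherwise stop.

**Theorem 4.** *For every $\lambda>0$:*

1. *(Performance error) Under any failure set $F$, Algorithm 1 has value at least $V_F(s)-\lambda|F|$ from every state $s$.*
2. *(Sparsity) At every state, at most $(H/\lambda)^j/j!$ sets of size $j$ are essential.*

The proof is given in Appendix C. Theorem 1 is the case $\lambda=\varepsilon/k$. The error does not accumulate over time, because each failure can be dropped only once.

The algorithm does no planning after a failure. If $C$ is not essential at $s$, then $d_C(s,\cdot)$ equals the occupancy of its selected subset. It therefore suffices to store actions and occupancies for essential sets, and each step takes $2^{O(k)}$ lookups and arithmetic operations. The failures also need not be announced in advance.

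**Corollary 1.** *Let $\lambda=\varepsilon/k$, let $F$ be unknown with $|F|\le k$, and let each episode end with probability $1-\gamma$ after every step. In each episode, run Algorithm 1 with the failed labels encountered so far. Over $n$ episodes, the expected total regret against $V_F$ is at most $\varepsilon n+k$.*

## 5 Conclusion

We have determined how sparse a policy can be while remaining near-optimal after $k$ failures. The answer is $\Theta_k((H/\varepsilon)^k)$ actions per state in general, and it is at most polylogarithmic in $H$ on average for deterministic MDPs with local failures. Ranking actions by their regularized values does not find such supports.

Two questions remain open. For growing $k$, the bases in Theorems 1 and 2 differ by a factor of order $\min\{k,\ln(H/\varepsilon)\}$. We also do not know whether Theorem 3 needs any dependence on $H$.

# Appendix

## A Related Work

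**Unavailable actions in RL.** One line of work assumes that availability is random and optimizes the expected return [5, 6, 7]. A second selects a small set of actions [8] or a diverse set of policies [9] for a family of environments. A third interprets entropy regularization as robustness to certain changes of rewards and dynamics [10]. We know of no earlier bound on the support needed to compete with replanning under every set of $k$ failures.

**Fault-tolerant subgraphs.** The closest results concern graphs with $n$ vertices. Single-source reachability survives $k$ failures with $O(2^kn)$ edges [11]. For one failure and lengths in $[1,W]$, single-source distances are preserved within a factor $1+\varepsilon$ by $\tilde O(\varepsilon^{-1}n\log W)$ edges [12], and [14] gives an approximate oracle for two failures. Exact preservation can need $\Omega(n^2)$ edges for two failures [13]. These results use additive non-negative lengths. With discounted rewards, a detour also rescales everything earned after it, and a longer route may be better.

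**Techniques.** Random deletion [15, 16] can be adapted to MDPs by deleting each label with probability $\varepsilon/2H$. This gives $O(k(2H/\varepsilon)^k\log(|\mathcal S||\mathcal A|))$ actions per state, a bound that grows with the MDP, unlike Theorem 1. Branching on a failure that hits the current solution goes back to Monien [17], and counting by random chains to Lubell [18]. Proposition 2(1) uses the extremal set system of Bollobás [19]. Lemma 1 below is a variant of the $2^k$ bound of [11]. Lemma 4 combines path buying [21] with Clarkson-style sampling in the form given in [20].

## B Proof for the Examples

**Proof for Proposition 1.** Let $\mathcal A=\{1,\dots,A\}$. There are two absorbing states, a goal with reward 1 and a trap with reward 0. There are also two identical states $b,b'$ with reward 0, where action 1 leads to the goal and every other action leads to the trap. All remaining states are start states. There, actions $1,\dots,A-1$ earn 1 and lead to $b$, while action $A$ earns 0 and leads to $b'$.

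After any one failure, every state has an optimal action in $\{1,2,A\}$. So these three actions are $(1,0)$-tolerant.

The states $b$ and $b'$ have the same regularized value. Hence $A$ has the strictly smallest regularized Q-value at the start states, which all have the same policy. If $A$ is in the support there, so is every action. If it is not, let $(b,1)$ fail. At a start state we then have $V_F\ge\gamma^2\ge0.81$ and $V_F^{\mathcal K}\le1-\gamma\le0.1$. ∎

**Proof for Proposition 2.** In both examples, the only reward is 1 per step at an absorbing goal. Note that $\gamma^{h+1}\ge1-(h+1)/H\ge\frac34$.

(1) Fix $h+k$ action names. For each $k$-subset $Z$ of them, the start state has an action leading to a private chain of $h$ forced steps that ends at the goal. The chain uses the $h$ names outside $Z$. The start and goal actions have new names. Under $F=Z$, the action for $Z$ has value at least $\frac34$ and every other start action has value 0.

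(2) Take two chains $x_1\to\dots\to x_h\to\text{goal}$ and $y_1\to\dots\to y_h\to\text{goal}$. Start action $i$ moves to $x_i$ or $y_{h+1-i}$ with equal probability. Let the chain steps entering these two states fail, where they exist. Action $i$ then has value at least $\frac34$. Every other start action is blocked on one chain and has value at most $\frac12$.

In both cases every start action must be kept. Duplicating the start state until its copies form half of $\mathcal S$ gives the claim. ∎

## C Proof for Regularized Policy Switching

**Proof for Theorem 4.** We first show, by induction on $|F|$, that in the intact MDP
$$V^{\sigma_F}(s)\ge V_F(s)\qquad\text{and}\qquad d_F(s,F)\le\lambda|F|\qquad\text{for all }s. \tag{2}$$
For $F=\emptyset$ we have $\sigma_F=\pi_F$, and (2) is clear. In general, $\sigma_F$ follows $\pi_F$ until it switches, if ever, to some $\sigma_C$ at a state $s'$. By induction,
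$$V^{\sigma_C}(s')\ge V_C(s')\ge V_F(s').$$
So the switch does not lower the continuation value, which proves the first inequality. No label of $F$ is used before the switch. Since $C$ violates (1) at $s'$,
$$d_C(s',F)=d_C(s',C)+d_C(s',F\setminus C)\le\lambda|C|+\lambda|F\setminus C|=\lambda|F|.$$
Discounting and averaging over the switch proves the second inequality.

Algorithm 1 agrees with $\sigma_F$ until the first time $\tau$ at which $\sigma_F$ uses a label of $F$. It therefore loses at most $\mathbb E\gamma^\tau\le d_F(s,F)\le\lambda|F|$. This proves part 1.

For part 2, fix $s$ and grow a random chain of sets from $C_0=\emptyset$. Given $C_i$, add the label $x\notin C_i$ with probability $d_{C_i}(s,x)/H$, and abort with the remaining probability. This is well defined because $\sum_x d_{C_i}(s,x)\le H$.

Let $F$ be essential at $s$ with $|F|=j$. If $C_i\subsetneq F$, then by (1) the next label lies in $F$ with probability at least $\lambda(j-i)/H$. Hence
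$$\Pr(C_j=F)\ge\prod_{i=0}^{j-1}\frac{\lambda(j-i)}H=j!\Big(\frac\lambda H\Big)^j .$$
These events are disjoint for different $F$, and part 2 follows. ∎

**Proof for Theorem 1.** Take $\lambda=\varepsilon/k$. By Theorem 4, $\mathcal K_\lambda$ is $(k,\varepsilon)$-tolerant. Its number of actions at each state is at most
$$\sum_{j\le k}\frac{(kH/\varepsilon)^j}{j!}\le\Big(\frac H\varepsilon\Big)^k\sum_{j\le k}\frac{k^j}{j!}\le\Big(\frac{eH}\varepsilon\Big)^k.\qquad∎$$

**Proof for Corollary 1.** Consider an episode that starts at $s$ with known failures $C\subseteq F$. By (2), $V^{\sigma_C}(s)\ge V_F(s)$. So the regret is at most the probability that the episode meets an unavailable action. This is at most $d_C(s,C)\le\varepsilon$ plus the probability of discovering a new label. At most $k$ labels are discovered in total. ∎

## D Proof for the Lower Bound

**Proof for Theorem 2.** Put
$$M=H/\varepsilon,\qquad \kappa=\min\{k,\ln M\},\qquad \Delta=\lceil k/\ln M\rceil,\qquad q=\lfloor \Delta M/(32k)\rfloor .$$
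Then $1/\kappa\le\Delta/k\le1$. Since $M\ge400$, we have $2\le q\le M$ and $q\ge M/(64\kappa)$.

Choose a maximal code $\mathcal C\subseteq[q]^k$ with Hamming distance at least $\Delta$. A ball of radius $\Delta-1$ has at most $2^kq^{\Delta-1}\le(2e)^k$ points, so $|\mathcal C|\ge(q/2e)^k$. Regard each codeword as a $k$-subset of $[k]\times[q]$. Distinct codewords $Z,Z'$ satisfy $|Z\setminus Z'|\ge\Delta$.

The MDP has $g=kq$ *gates*, indexed by $[k]\times[q]$, and $g$ *hubs*. All rewards equal 1. A gate has one action, with a name of its own, which leads to a uniformly random hub. A hub has one action for each $Z\in\mathcal C$, which leads to a uniformly random gate outside $Z$.

Fix $Z\in\mathcal C$ and let the actions of the gates in $Z$ fail. This is a failure set of size $k$ in both models. Always choosing $Z$ gives $V_F=1$ at every hub.

Suppose that $\mathcal K$ contains $Z$ at no more than half of the hubs. Any other action reaches a failed gate with probability at least $\Delta/g$. Put $p=\Delta/(2g)\ge16/M$, and let $v$ be the mean of $V_F^{\mathcal K}$ over the hubs. Two steps of the Bellman equation give
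$$v\le1-\gamma^2+\gamma^2(1-p)v.$$
Using $\gamma^2\ge\frac14$, $1-\gamma^2\le2/H$ and $pH\ge16\varepsilon$, we obtain
$$1-v\ge\frac{\gamma^2p}{1-\gamma^2+\gamma^2p}\ge\frac{pH}{8+pH}\ge\frac{2\varepsilon}{1+2\varepsilon}>\varepsilon .$$
So a tolerant support contains every codeword at more than $g/2$ hubs. Since $|\mathcal S|=2g$,
$$\frac{|\mathcal K|}{|\mathcal S|}\ge\frac{|\mathcal C|}4\ge\Big(\frac{M}{512e\kappa}\Big)^k\ge\Big(\frac M{1400\kappa}\Big)^k.\qquad∎$$

## E Proof for Deterministic Transitions

We first prove two combinatorial lemmas about words. They bound the number of routes through a state that cannot replace one another (Lemma 3). A sampling argument then turns this local bound into a sparse support (Lemma 4).

### E.1 Systems of words

A *visit* is a pair $(e,\tau)$ consisting of a symbol $e$ and a real *level* $\tau$. A *word* is a nonempty finite sequence of visits with non-decreasing levels. A *$(k,T)$-system* is a finite family of words $w_j$, each with a set $F_j$ of at most $k$ symbols, such that:

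- **(S1)** All words end with the same symbol.
- **(S2)** Each symbol appears with at most $T$ different levels in the whole family.
- **(S3)** If $j\ne l$, $w_j$ has a visit $(e,\tau)$, and $w_l$ has a visit $(e,\tau')$ with $\tau\le\tau'$, then a symbol of $F_l$ occurs in $w_j$ strictly before that visit.

The total number of levels is not bounded, since different symbols may use different levels.

**Lemma 1 (One Level).** *A $(k,T)$-system in which all visits have the same level has at most $2^k$ words.*

**Proof.** We show $\sum_j2^{-|F_j|}\le1$ by induction on the number of words. This is clear for one word. Otherwise choose $j$ with $|F_j|$ largest. Consider the first symbol of $w_j$ that occurs in another word $w_l$, which exists by (S1). By (S3), $F_l$ contains an earlier symbol of $w_j$, and that symbol occurs in no other word.

Delete it from $F_l$ and delete the word $w_j$. The result is still a system. The sum gains $2^{-|F_l|}$ and loses $2^{-|F_j|}$, so it does not decrease. ∎

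**Lemma 2 (Many Levels).** *A $(k,T)$-system has at most $R_k$ words, where $R_0=1$ and $R_k=164\,k^32^kT^3R_{k-1}$.*

**Proof.** For $k=0$, two words would contradict (S1) and (S3). Let $k\ge1$. By (S2), at the cost of a factor $T$ we may assume that all words end with the same visit.

Put $\rho=4R_{k-1}$. While at least $\rho$ words remain, choose a visit of smallest level among those contained in at least $\rho$ remaining words. Remove $\rho$ words containing it, and call them a *group*. For $j$ in this group, let $\tau_j$ be the level of the chosen visit. The *stem* of $j$ is the part of $w_j$ up to and including the first occurrence of that visit.

Discard the fewer than $\rho$ words left at the end. Order the other $n$ words by their removal, breaking ties within a group arbitrarily. The levels $\tau_j$ are non-decreasing in this order, and $4$ divides $n$.

*Step 1: every visit lies on at most $\beta=2^{k+1}kT\rho$ stems.* Let $J'$ be the set of words whose stems contain $(e,\tau)$, so that $\tau_j\ge\tau$ for $j\in J'$. When the first group meeting $J'$ was formed, all of $J'$ still remained. Hence every visit of level below $\tau$ lies in fewer than $\rho$ words of $J'$.

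For distinct $j,l\in J'$, draw an arc from $l$ to $j$ if $w_j$ contains a symbol of $F_l$ at a level below $\tau$. Out-degrees are at most $kT(\rho-1)$. So there is a subset $J''$ spanning no arc, with $|J''|\ge|J'|/(2kT\rho)$.

For $j\in J''$, keep only the visits of level $\tau$, up to the first occurrence of $(e,\tau)$. Because there are no arcs, the shortened words still satisfy (S3). Lemma 1 gives $|J''|\le2^k$, which proves the claim. In particular, every symbol lies on at most $\beta T$ stems.

*Step 2: removing one symbol from each set.* Suppose that $n>20k^2\beta T$. Let $c_j$ count the words $l\ne j$ that contain some symbol of the stem of $j$ at a level at least $\tau_j$. For each such $l$, (S3) shows that $F_l$ meets the stem of $j$. Step 1 therefore gives
$$\sum_jc_j\le nk\beta T.$$

Call $j$ *good* if $c_j\le4k\beta T$ and at least $n/4$ words follow it in the order. At least half of the words are good. So some group contains a set $G$ of at least $\rho/2>R_{k-1}$ good words.

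Fix $l\in G$. By (S3) at the common last visit, $F_l$ meets every other word. Thus some $e_l\in F_l$ occurs in at least $n/(4k)$ words that follow $l$. At most $\beta T$ of these have $e_l$ on their stems. The others number more than $4k\beta T$ and contain $e_l$ at a level at least $\tau_l$.

Every $j\in G$ has $\tau_j=\tau_l$ and $c_j\le4k\beta T$. Hence $e_l$ lies on no stem of $G$. The stems of $G$, with the sets $F_l\setminus\{e_l\}$, therefore form a $(k-1,T)$-system with more than $R_{k-1}$ words. This contradicts the induction hypothesis.

So the original system has at most $T(20k^2\beta T+\rho)\le41k^32^kT^3\rho=R_k$ words. ∎

### E.2 Bridges

View the deterministic MDP as a directed multigraph whose edges are the state–action pairs. A finite walk $P=(e_1,\dots,e_h)$, followed by stopping, has length $|P|=h$ and value
$$\operatorname{val}(P)=(1-\gamma)\sum_{i=1}^h\gamma^{i-1}r(e_i).$$
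We identify a walk with its set of edges when taking unions.

Fix $\eta\in(0,\frac12]$, to be chosen later, and let $L$ be the least integer with $\gamma^L\le\eta$. Put
$$\Phi=\lfloor\log_2L\rfloor+1,\qquad T=\lceil5\Phi/\eta^2\rceil,\qquad B=(1+1/\eta)(1+kR_k).$$

A nonempty walk $P$ is *bridged in* an edge set $E$ if some walk $b$ in $E$, with the same start as $P$, satisfies one of the following.

- **(i)** $\operatorname{val}(b)\ge\operatorname{val}(P)$.
- **(ii)** $|b|\le L$, and $P=P'P''$, where $P'$ is nonempty and ends where $b$ ends, and
$$\operatorname{val}(bP'')\ge\operatorname{val}(P)-\eta\,(|b|+|P'|)/H .$$

If the first edge of $P$ is in $E$, then $P$ is bridged in $E$ by that edge.

**Lemma 3 (Unbridged Walks).** *Let $P_j$, $j\in J$, be nonempty walks of length at most $L$ from a state $u$. Let $F_j$ be a set of at most $k$ edges avoided by $P_j$. If no $P_l$ is bridged in $\big(\bigcup_{j\ne l}P_j\big)\setminus F_l$, then $|J|\le B$.*

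**Proof.** The hypothesis passes to subfamilies. It thus suffices to prove $|J|\le1+kR_k$ when all values lie in an interval of length $\eta$.

Let $P_0$ have the smallest value, $x$. Put $E_0=\big(\bigcup_{j\ne0}P_j\big)\setminus F_0$, and let $W(v)$ be the supremum of the values of walks in $E_0$ from $v$. Since $P_0$ has no bridge of type (i), we have $W(u)\le x$. For the same reason, every other $P_j$ meets $F_0$.

Cut each of these walks just after its first edge in $F_0$, and group the walks by that edge. There are at most $k$ groups. By Lemma 2, it is enough to turn each group into a $(k,T)$-system whose symbols are edges. Condition (S1) holds by construction.

*Levels.* Let $e_i$ be the $i$-th edge of a cut walk, and let $v_i$ be its tail. Define
$$q_i=\gamma^{1-i}\big(x-\operatorname{val}(e_1,\dots,e_{i-1})\big),\qquad a_i=q_i-W(v_i).$$
Here $q_i$ is the continuation value needed at $v_i$ for the total value to equal $x$. We have $a_1=x-W(u)\ge0$. If $e_i$ is not the last edge, then $e_i\in E_0$, and
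$$q_i=(1-\gamma)r(e_i)+\gamma q_{i+1},\qquad W(v_i)\ge(1-\gamma)r(e_i)+\gamma W(v_{i+1}).$$
Hence $a_{i+1}\ge a_i/\gamma\ge a_i$.

The level of this occurrence of $e_i$ is $a_i$ rounded up to a multiple of $g_i=\eta\,2^{\lfloor\log_2i\rfloor}/H$. Each grid is contained in the previous one, so levels are non-decreasing along the walk.

*Condition (S2).* Both $x(1-\gamma^{i-1})$ and $\operatorname{val}(e_1,\dots,e_{i-1})$ lie in $[0,1-\gamma^{i-1}]$. Also $\gamma^{i-1}>\eta$ by the minimality of $L$. Therefore
$$|q_i-x|\le\gamma^{1-i}(1-\gamma^{i-1})\le\frac{i}{\eta H}\le\frac{2g_i}{\eta^2}.$$
For a fixed edge and a fixed grid, this leaves at most $4/\eta^2+2\le5/\eta^2$ levels. There are at most $\Phi$ grids.

*Condition (S3).* Let $j\ne l$. Suppose that the $i$-th edge of $P_j$ is the $i'$-th edge of $P_l$, with no larger level in $P_j$. Write $q$ and $q'$ for the two needed continuation values. The terms $W$ cancel, so
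$$q\le q'+g_{i'}\le q'+\eta i'/H.$$
Let $b$ consist of the first $i$ edges of $P_j$, and write $P_l=P'P''$ with $|P'|=i'$. Put $\theta=\operatorname{val}(P_l)-x\in[0,\eta]$. The part of $P_l$ that starts with the common edge has value $z=q'+\gamma^{1-i'}\theta$. Consequently,
$$\operatorname{val}(bP'')=x+\gamma^{i-1}(z-q)\ge x+\gamma^i\theta-\frac{\eta i'}H\ge\operatorname{val}(P_l)-\frac{\eta(i+i')}H .$$
Since $P_l$ is not bridged, $b$ must meet $F_l$. Its last edge lies on $P_l$ and so is not in $F_l$. Hence an earlier edge is in $F_l$, which is (S3). ∎

### E.3 Building the support

Call a walk *tidy* if it has length at most $L$ and always leaves a given state by the same edge. Any finite walk can be made tidy, with the same start and no new edges, at a loss of at most $\eta$. To do so, take the first $L$ steps of an optimal deterministic stationary policy in the subgraph formed by its edges.

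Put $I=\lceil(k+1)\log_2L\rceil$.

**Lemma 4 (Halving).** *Consider at most $|\mathcal S|L^k$ tidy walks $P_l$. Suppose that each avoids a set $F_l$ of at most $k$ edges and has at most $2N$ distinct edges outside $\mathcal K$, where $N>0$. One can add at most $(1+4BI)|\mathcal S|$ edges to $\mathcal K$ and replace each $P_l$ by a tidy walk that*

- *has the same start and avoids $F_l$,*
- *has at most $N$ distinct edges outside $\mathcal K$, and*
- *has value at least $\operatorname{val}(P_l)-(1+5L/H)\eta$.*

**Proof.** For an edge set $E$, let $U_l(E)$ be the set of states at which some nonempty suffix of $P_l$ starts that is not bridged in $E\setminus F_l$. This set shrinks as $E$ grows, and it is empty when $P_l\subseteq E$. Call $l$ *active* if $|U_l(\mathcal K)|>N$.

*Adding edges.* Run rounds $i=0,\dots,I$. In round $i$, select each active index independently with probability $p_i=2^{i-I}$, and add all edges of the selected walks to $\mathcal K$. Since $p_I=1$, no index is active at the end. Round 0 adds at most $p_0|\mathcal S|L^{k+1}\le|\mathcal S|$ edges in expectation.

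Condition on the situation before round $i$, and let $Y$ be the set selected in that round. For an active $l$ and a state $u$, let $\mathcal E_{l,u}$ be the event
$$u\in U_l\Big(\mathcal K\cup\bigcup_{j\in Y\setminus\{l\}}P_j\Big).$$
Fix $u$. For each $l\in Y$ for which this event holds, choose one unbridged suffix starting at $u$. By Lemma 3 there are at most $B$ such indices. The event $\mathcal E_{l,u}$ is independent of whether $l\in Y$, so
$$p_i\sum_l\Pr(\mathcal E_{l,u})\le B.$$

Summing over $u$, the total size of the sets $U_l$ over the indices still active after round $i$ has expectation at most $B|\mathcal S|/p_i$. Selecting an active index adds at most $2N<2|U_l|$ edges. Hence round $i+1$ adds at most $2p_{i+1}B|\mathcal S|/p_i=4B|\mathcal S|$ edges in expectation. Some outcome therefore adds at most $(1+4BI)|\mathcal S|$ edges in total, and we fix one.

*Rerouting.* Process $P_l$ from its start.

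- If the current suffix has a bridge of type (i) in $\mathcal K\setminus F_l$, follow it and finish.
- Otherwise, if it has a bridge of type (ii), follow it and continue with $P''$.
- Otherwise, take its first edge and continue with the rest.

The suffix gets shorter each time, so the process ends. The new walk avoids $F_l$. Its edges outside $\mathcal K$ are edges of $P_l$ with tails in $U_l(\mathcal K)$. Since $P_l$ is tidy and $l$ is inactive, there are at most $N$ distinct such edges.

A bridge of type (ii) that starts at time $t$ of the new walk loses at most $\gamma^t\eta(|b|+|P'|)/H$. The lengths $|P'|$ sum to at most $L$. The type (ii) bridges starting in a time interval $[mL,(m+1)L)$ have total length at most $2L$, so
$$\sum\gamma^t|b|\le2L\sum_{m\ge0}\eta^m\le4L.$$
The total loss is thus at most $5\eta L/H$. Making the walk tidy loses at most $\eta$ more. ∎

**Proof for Theorem 3.** Let $\Lambda=\ln(eH/\varepsilon)$ and $\eta=\varepsilon/(c\Lambda^2)$, where $c\ge3$ is an absolute constant. Since $L\le H\ln(1/\eta)+1$, both $\Phi$ and $1+L/H$ are $O(\Lambda\ln c)$. We can therefore fix $c$ so large that
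$$\eta+\Phi(1+5L/H)\eta\le\varepsilon. \tag{3}$$

A *request* is a pair $(s,C)$ with $|C|\le k$. Any collection of at most $|\mathcal S|L^k$ requests can be served as follows. Give each request the first $L$ steps of $\pi_C$ from $s$. This is a tidy walk of value at least $V_C(s)-\eta$. Then apply Lemma 4 with $N=L/2,L/4,\dots,L/2^\Phi$.

Because $L/2^\Phi<1$, every final walk lies in $\mathcal K$. It avoids $C$, has length at most $L$, and by (3) has value at least $V_C(s)-\varepsilon$. At most $\Phi(1+4BI)|\mathcal S|$ edges have been added.

Start with $\mathcal K=\emptyset$ and serve $k+1$ generations of requests. Generation 0 consists of all pairs $(s,\emptyset)$. For $d<k$, a request $(s,C)$ of generation $d$ has one child $(s,C\cup\{e\})$ for each edge $e$ of its final walk. Generation $d$ has at most $|\mathcal S|L^d$ requests, so the procedure applies.

To verify tolerance, fix $s$ and $F$ with $|F|\le k$. Begin at $(s,\emptyset)$. While the current walk contains an edge $e\in F$, move to the child for $e$. Each move enlarges $C$ within $F$. After at most $k$ moves we reach a walk in $\mathcal K$ that avoids $F$ and has value at least
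$$V_C(s)-\varepsilon\ge V_F(s)-\varepsilon.$$

Finally, $T=O(\Lambda^5/\varepsilon^2)$ and $R_k=O_k(T^{3k})$, so $B=O_k(\Lambda^{15k+2}\varepsilon^{-6k-1})$. Since $\Phi$ and $I$ are $O_k(\Lambda)$,
$$\frac{|\mathcal K|}{|\mathcal S|}\le(k+1)\,\Phi\,(1+4BI)=O_k\big(\varepsilon^{-6k-1}\Lambda^{15k+4}\big).\qquad∎$$
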